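# NewtonRed: Dimensionality Reduction that competes with the best nonlinear embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a dimensionality reduction algorithm, *NewtonRed*, whose *Stress* on every dataset is bounded by a multiple of the optimal *Stress* for that dataset. It applies a Gaussian random map into $\mathbb R^d$ and then takes damped Gauss–Newton steps. Let $\mathrm{OPT}_k$ be the least *Stress* of any embedding of the data in $\mathbb R^k$, linear or not. We prove that the expected *Stress* of the output is
$$O\big(\sqrt{k/d}\,\big)\cdot \mathrm{OPT}_k\qquad\text{simultaneously for all }k\le d/7,$$
and that the factor $\sqrt{k/d}$ is optimal. Thus $O(k)$ dimensions suffice to match the best $k$-dimensional embedding. A constant factor is reached already in dimension $\lceil(1+\varepsilon)k\rceil+6$. For arbitrary dissimilarities we obtain a $(1+\varepsilon)$-approximation in dimension $O(k/\varepsilon^2)$. These bounds have no additive error and do not depend on the number of points. The expected running time is polynomial in all parameters.

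## 1 Introduction

Kruskal's *Stress* [1] is a standard measure of how well an embedding keeps pairwise distances. Minimizing it is NP-hard even on the line [2], so one needs efficient methods with provable guarantees.

A Gaussian random map into $\mathbb R^d$ has *Stress* $O(1/\sqrt d)$, which is optimal for the worst dataset [3, 4]. Shukla, Gupta and Dutta [5] showed that structured data allow more. Their algorithm *DiffRed* keeps $k_1$ principal components and sends the remainder to $k_2$ random coordinates. Its *Stress* is $O(\sqrt{v_{k_1}/k_2})$, where $v_m$ is the fraction of variance outside the first $m$ principal components.

Such a bound does not say how far the output is from the best embedding. For example, move distinct collinear points off their line by distances of order $h$. Then $\sqrt{v_1}$ is typically of order $h$, while $\mathrm{OPT}_1=O(h^2)$. Also, a nonlinear embedding can reuse the same coordinates for different directions in different parts of the data, which the global spectrum does not detect. We therefore ask whether an efficient algorithm can compete with $\mathrm{OPT}_k$ itself. We show that it can, given a modest number of extra dimensions.

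Our contributions are the following:

- We prove a multiplicative *Stress* guarantee for every $d\ge k+6$, with the optimal decay $\sqrt{k/d}$ (Theorem 4). To our knowledge, no multiplicative guarantee with output dimension $O(k)$ and running time polynomial in $k$ was known.
- We identify a multiscale version of the PCA residual that governs *Stress*. It gives a lower bound for every embedding (Theorem 2) and an upper bound for our algorithm (Theorem 3).
- We extend the guarantee to multidimensional scaling of arbitrary dissimilarities (Corollary 6).

## 2 Related Work

For the sum of squared distance errors, Dhamdhere [6] gave an $O(\log n)$-approximation on the line. Bartal, Fandina and Neiman [3] combined a convex program with a random map, at an additive loss of $O(1/\sqrt k)$ in *Stress*. The closest work is by Anderson, Bakshi and Hopkins [7]. They reach squared *Stress* $\mathrm{OPT}_k^2+\varepsilon$ in time $B^{\mathrm{poly}(k,1/\varepsilon)}\mathrm{poly}(n)$ for $B$-bit inputs. These algorithms keep the dimension exactly $k$. Ours uses extra dimensions, and in return removes both the additive error and the exponential dependence on $k$.

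Other objectives have seen recent progress. The number of violated distances admits approximation schemes in fixed dimension [8, 9]. For exactly realizable distances, the unweighted loss on squared distances has no spurious local minima once the dimension is relaxed [10, 11]. Neither line of work bounds *Stress* relative to its optimum.

We borrow several ideas. Dividing the coordinates between a dominant part and a randomly mapped residual comes from [5] and from trace estimation [12]. Our local use of the Gaussian map is the range finder calculation of [13]. Gauss–Newton steps for unweighted symmetric low-rank approximation were studied in [14], and the matrices $N$ in our proofs are the equilibrium stresses of rigidity theory. Our local residuals resemble Jones's $\beta$-numbers [15], and we glue local fits with Shepard's weights [16]. To sum over scales without logarithmic losses, we adapt Maz'ya's truncation method and Hansson's argument with equilibrium measures (see [17]). The truncation uses the contraction property of commutator Dirichlet forms [18].

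## 3 Problem Formulation

The data matrix $A\in\mathbb R^{n\times D}$ has distinct rows $x_1,\dots,x_n$. For any matrix $Y$ with rows $y_i$, write $y_{ij}=y_i-y_j$. Put $d_{ij}=\|x_{ij}\|$. The target dimension is $d$. The letter $C$ denotes absolute constants, which may change between occurrences.

**Definition 1 (*Stress*).** For an embedding $Y$, let
$$S(Y)=\sum_{i<j}(d_{ij}-\|y_{ij}\|)^2,\qquad \Lambda_S(Y)=\Big(S(Y)\Big/\sum_{i<j}d_{ij}^2\Big)^{1/2}.$$
Their minima over $Y\in\mathbb R^{n\times k}$ are $S_k$ and $\mathrm{OPT}_k$.

**Definition 2 (Linearized error).** For arrays indexed by pairs, let $\langle e,e'\rangle_*=\sum_{i<j}e_{ij}e'_{ij}/d_{ij}^2$. For matrices $Y,W$ of the same shape, let
$$e_{ij}(Y,W)=d_{ij}^2-\|y_{ij}\|^2-2\langle y_{ij},w_{ij}\rangle,\qquad \tau(Y)=\min_W\|e(Y,W)\|_*^2 .$$

The next two definitions are used only in the analysis.

**Definition 3 (Local residual).** A *site* $p$ consists of a data point $x_p$ and a height $s_p\in\{2^t:t\in\mathbb Z\}$. The data points themselves have height $0$. When $p,q$ are sites or data points, and at least one is a site, let
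$$K(p,q)=\big(\|x_p-x_q\|^2+s_p^2+s_q^2\big)^{-1}.$$
The *local residual* at a site $p$ is
$$\kappa_m(p)=\min_{\mathcal H}\sum_{j=1}^nK(p,j)\operatorname{dist}(x_j,\mathcal H)^2,$$
where $\mathcal H$ ranges over affine subspaces of dimension at most $m$. It is the residual of a weighted PCA around $p$.

**Definition 4 (Capacity).** Measures are nonnegative and finitely supported on sites and data points. A measure $\theta$ has mass $|\theta|$ and potential $K\theta(q)=\sum_p\theta_pK(p,q)$. For a finite set $Q$ of sites, let
$$\operatorname{cap}Q=\inf\{|\theta|:K\theta\ge1\text{ on }Q\}.$$
For an infinite set, take the supremum over its finite subsets. For a function $f\ge0$ on sites, let
$$\mathcal C(f)=\int_0^\infty\nu\operatorname{cap}\{f>\nu\}\,d\nu .$$

Capacity is monotone and subadditive. A single site $p$ has capacity $s_p^2$.

## 4 *NewtonRed* Algorithm and Its Analysis

> **Algorithm 1: *NewtonRed*.** Input: $A$, $d$.
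>
> 1. If the data have affine dimension at most $d$, return an isometric copy in $\mathbb R^d$.
> 2. Sample $G\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1/d)$ entries. Set $Y\leftarrow AG$.
> 3. Let $W_0$ be the minimizer of $\|e(Y,W)\|_*$ of least Frobenius norm. Set $\tau\leftarrow\tau(Y)$, then $Y\leftarrow Y+W_0$.
> 4. Let $T$ be the least positive integer with $n\|W_0\|_F^2\le2^T\tau$.
> 5. For $t=1,\dots,T$, stopping early if $W_{t-1}=0$:
>    - $\lambda_t\leftarrow 2\tau/(T\|W_{t-1}\|_F^2)$
>    - $W_t\leftarrow\arg\min_W\ \|e(Y,W)\|_*^2+\lambda_t\|W\|_F^2$
>    - $Y\leftarrow Y+W_t$
> 6. Return $\tilde A=Y$.

Each minimization is a linear least squares problem. Step 1 gives zero *Stress*, so in the analysis we assume that the affine dimension exceeds $d$.

The random map alone may have far larger *Stress* than the optimum. Its role is to supply coordinates of which the data are, near each site, almost an affine function. This makes the linearized error small, and the loop converts linearized error into actual *Stress*.

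Lemma 1 analyzes the loop. Theorem 2 shows that every embedding must pay for the local residuals, and Theorem 3 shows that the linearized error is bounded by them. These three statements are proved in the supplementary material.

**Lemma 1.** For every $G$ we have $\tau(AG)>0$, and the output satisfies $S(\tilde A)\le6\,\tau(AG)$.

**Theorem 2 (Lower Bound).** For every $k\ge1$, $\ \mathcal C(\kappa_{k+1})\le Ck\,S_k$.

**Theorem 3 (Random Map Bound).** For $1\le m\le d-5$,
$$\mathbb E\,\tau(AG)\le C\frac{d^2}{(d-m)^3}\,\mathcal C(\kappa_m).$$

**Theorem 4 (*Stress* Bound).** For every dataset and every $k$ with $1\le k\le d-6$,
$$\mathbb E\,\Lambda_S(\tilde A)^2\le C\,\frac{k\,d^2}{(d-k)^3}\,\mathrm{OPT}_k^2 .$$
For $d\ge7k$ this gives $\mathbb E\,\Lambda_S(\tilde A)=O(\sqrt{k/d})\,\mathrm{OPT}_k$. No embedding method can improve this factor by more than a constant.

*Proof.* Apply Lemma 1, Theorem 3 with $m=k+1$, and Theorem 2:
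$$\mathbb E\,S(\tilde A)\le6\,\mathbb E\,\tau(AG)\le \frac{Cd^2}{(d-k-1)^3}\,\mathcal C(\kappa_{k+1})\le \frac{Ckd^2}{(d-k)^3}\,S_k .$$

For optimality, take a regular simplex with unit edges and $n\ge2d+4$ vertices. A Gaussian map into $\mathbb R^k$ gives
$$\mathbb E(1-\|y_{ij}\|)^2\le\mathbb E(1-\|y_{ij}\|^2)^2=2/k,$$
so $\mathrm{OPT}_k^2\le2/k$. The centered scatter matrix has $n-1$ eigenvalues equal to $1/2$. At a site $p$ of height $1$, all weights $K(p,j)$ are at least $1/2$. Hence $\kappa_{d+1}(p)\ge(n-d-2)/4\ge n/8$, and $\mathcal C(\kappa_{d+1})\ge n^2/128$. Theorem 2 gives $\mathrm{OPT}_d^2=\Omega(1/d)$, so $\mathrm{OPT}_d=\Omega(\sqrt{k/d})\,\mathrm{OPT}_k$. $\blacksquare$

The algorithm does not need to know $k$. Markov's inequality gives the following.

**Corollary 5 (*Stress* Bound, Monte Carlo version).** With probability at least $1-2^{-\eta}$, the best of $\eta$ independent runs satisfies
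$$\Lambda_S(\tilde A)^2\le C\min_{1\le k\le d-6}\frac{kd^2}{(d-k)^3}\,\mathrm{OPT}_k^2 .$$

**Corollary 6 (Arbitrary dissimilarities).** Let $\Delta_{ij}\ge0$, for $i<j$, have integer squares. No triangle inequality is assumed. Put $\operatorname{err}(Y)^2=\sum_{i<j}(\Delta_{ij}-\|y_{ij}\|)^2$, and let $\operatorname{err}_k$ be the least error in $\mathbb R^k$. For $0<\varepsilon\le1$, one can compute in expected polynomial time

1. an embedding in dimension $O(k/\varepsilon^2)$ with expected error at most $(1+\varepsilon)\operatorname{err}_k$;
2. an embedding in dimension $\lceil(1+\varepsilon)k\rceil+6$ with expected error $O(\varepsilon^{-3/2})\operatorname{err}_k$.

**Comparison with *DiffRed*.** Let $\omega_j$ be the squared distance of $x_j$ from the best $m$-dimensional affine subspace. Then $\kappa_m\le K\omega$. A subspace through $x_p$ shows that also $\kappa_m(p)\le n$. Hence $\mathcal C(\kappa_m)\le n|\omega|=v_m\sum_{i<j}d_{ij}^2$. By Lemma 1 and Theorem 3, *NewtonRed* also meets the *Stress* bound of [5], up to a constant, whenever $1\le k_1\le k_2$ and $k_2\ge5$.

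**Complexity Analysis.** As in [5], we count arithmetic operations, including square roots and Gaussian samples. For integer data with $L$-bit coordinates, the expected count is polynomial in $n$, $D$ and $L$ (Section E).

## 5 Conclusion

A random map followed by linear least squares steps competes with the best nonlinear embedding on every dataset. Theorem 4 also gives a fact about the optimum itself: $d\cdot\mathrm{OPT}_d^2\le Ck\cdot\mathrm{OPT}_k^2$ for all $d\ge7k$.

The results are theoretical, and we have not optimized the constants. Our guarantee needs six extra dimensions, so it does not cover drawings in the plane or in space. We leave open whether a constant factor is achievable in dimension exactly $k$ when $k$ is part of the input.

---

# Supplementary Material

## A Potentials and matrix identities

The triangle inequality for the vectors $(x_p-x_o,s_p,0)$ and $(x_o-x_q,0,s_q)$ gives
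$$K(p,q)^{-1/2}\le K(p,o)^{-1/2}+K(o,q)^{-1/2}.\tag{1}$$

**Lemma 7.** (a) Let $\theta$ be a measure on sites with $K\theta\le1$ on its support. Then $K\theta\le4$ at all sites and data points, and $\theta(Q)\le4\operatorname{cap}Q$ for every set $Q$ of sites.

(b) Every finite set $Q$ of sites carries an *equilibrium measure* $\theta$, with $K\theta\ge1$ on $Q$ and $K\theta=1$ on the support of $\theta$.

*Proof.* (a) Given $o$, choose $q$ in the support maximizing $K(q,o)$. By (1), $K(p,o)\le4K(p,q)$ for every $p$ in the support, so $K\theta(o)\le4$. If $K\omega\ge1$ on $Q\cap\operatorname{supp}\theta$, then $\theta(Q)\le\int K\omega\,d\theta=\int K\theta\,d\omega\le4|\omega|$.

(b) Minimize $\frac12\int K\theta\,d\theta-|\theta|$ over measures on $Q$. A minimum exists because $K>0$. Its optimality conditions are the stated properties. $\blacksquare$

If $P$ is a symmetric $n\times n$ matrix with $P\mathbf 1=0$, then
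$$\operatorname{tr}(Y^\top PY')=-\sum_{i<j}P_{ij}\langle y_{ij},y'_{ij}\rangle .\tag{2}$$

For symmetric matrices consisting of $n\times n$ blocks of equal size, possibly scalars, put
$$\mathcal E(M,N)=\sum_{i,j}d_{ij}^2\langle M_{ij},N_{ij}\rangle,\qquad\mathcal E(N)=\mathcal E(N,N).$$
Let $X_a$ be the diagonal matrix that multiplies block $i$ by the $a$-th coordinate of $x_i$. Then $\mathcal E(M,N)=\sum_a\langle X_aM-MX_a,\,X_aN-NX_a\rangle$. In an orthonormal eigenbasis $\phi_\alpha$ of $N$, with eigenvalues $\lambda_\alpha$, this reads
$$\mathcal E(f(N),g(N))=\sum_{\alpha,\beta}c_{\alpha\beta}\,(f(\lambda_\alpha)-f(\lambda_\beta))\,(g(\lambda_\alpha)-g(\lambda_\beta)),\tag{3}$$
where $c_{\alpha\beta}=\sum_a\langle\phi_\alpha,X_a\phi_\beta\rangle^2\ge0$.

## B Proof of Theorem 2

Fix $Z\in\mathbb R^{n\times k}$. Let $K'$ be the kernel of Definition 3 for the joint points $(x_j,z_j)$. Then $K'\le K$, and Lemma 7 also holds for $K'$. Put
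$$\kappa'(p)=\min_{\ell:\mathbb R^k\to\mathbb R^D\text{ affine}}\ \sum_jK'(p,j)\|x_j-\ell(z_j)\|^2 .$$

**Lemma 8.** For every measure $\sigma$ on sites,
$$\Big(\int\kappa'\,d\sigma\Big)^2\le2(k+1)\,S(Z)\int K'\sigma\,d\sigma .$$

*Proof.* We first show that for Euclidean points $y_1,\dots,y_n$ and $a\ne b$, the matrix with entries
$$\frac{\|y_i-a\|^2\|y_j-b\|^2+\|y_i-b\|^2\|y_j-a\|^2}{\|a-b\|^2}-\|y_{ij}\|^2\tag{4}$$
is positive semidefinite. By scaling and continuity, it suffices to test real vectors $c$ with $\sum c_j=1$. Translate so that $\sum c_jy_j=0$, and let $v=\sum c_j\|y_j\|^2$. The quadratic form equals $2/\|a-b\|^2$ times
$$(\|a\|^2+v)(\|b\|^2+v)-v\|a-b\|^2\ \ge\ (\langle a,b\rangle+v)^2\ \ge\ 0 .$$

Let the columns of $\Phi$ be a basis of the span of $\mathbf 1$ and the columns of $Z$. Let $\Omega_p=\operatorname{diag}_jK'(p,j)$, and put
$$R_p=\Omega_p\Phi(\Phi^\top\Omega_p\Phi)^{-1}\Phi^\top\Omega_p\succeq0,\qquad M_p=\Omega_p-R_p .$$
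Weighted least squares gives $M_p\Phi=0$ and $\kappa'(p)=\operatorname{tr}(A^\top M_pA)$. Let $M=\sum_p\sigma_pM_p$ and $\chi_{ij}=d_{ij}^2+\|z_{ij}\|^2$. By (2) and Cauchy–Schwarz,
$$\int\kappa'd\sigma=\operatorname{tr}(A^\top MA)-\operatorname{tr}(Z^\top MZ)=-\sum_{i<j}M_{ij}(d_{ij}^2-\|z_{ij}\|^2)\le\Big(S(Z)\sum_{i,j}\chi_{ij}M_{ij}^2\Big)^{1/2}.$$
Since $\chi_{ii}=0$,
$$\sum_{i,j}\chi_{ij}M_{ij}^2=\sum_{p,q}\sigma_p\sigma_q\sum_{i,j}\chi_{ij}(R_p)_{ij}(R_q)_{ij}.$$

Use (4) with $y_j=(x_j,z_j,0,0)$, $a=(x_p,z_p,s_p,0)$ and $b=(x_q,z_q,0,s_q)$. The entrywise product of $R_p$ and $R_q$ is positive semidefinite, so its inner product with (4) is nonnegative. That is,
$$\sum_{i,j}\chi_{ij}(R_p)_{ij}(R_q)_{ij}\le2K'(p,q)\operatorname{tr}(\Omega_p^{-1}R_p\,\Omega_q^{-1}R_q).$$
Both $\Omega_p^{-1}R_p$ and $\Omega_q^{-1}R_q$ are oblique projections onto the column space of $\Phi$. Their product therefore equals the second one, whose trace is at most $k+1$. $\blacksquare$

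It remains to pass from $K'$ to $K$. The two kernels differ substantially only on pairs that $Z$ stretches.

**Stretched pairs.** Call $(l,j)$ *stretched* if $\|z_{lj}\|>2d_{lj}$. For $\nu>0$, let $\zeta_l(\nu)$ be the $\lceil\nu\rceil$-th largest value of $\|z_{lj}\|$ among stretched pairs $(l,j)$, or $0$ if there are too few. A stretched pair has $\|z_{lj}\|\le2(\|z_{lj}\|-d_{lj})$. Hence $\sum_l\int_0^\infty\zeta_l(\nu)^2d\nu\le8S(Z)$.

From now on, $\nu$ ranges over integer powers of two. Let $\omega_\nu$ put mass $2\zeta_l(\nu)^2/\nu$ on data point $l$. Since $\zeta_l$ is nonincreasing,
$$\sum_\nu\nu^2|\omega_\nu|\le32\,S(Z).\tag{5}$$

**Covering a level set.** Fix a finite set $\Sigma$ of sites. Let $p=(x_i,s)\in\Sigma$ satisfy $\kappa_{k+1}(p)>62\nu$. Then $\nu<n$, because $\kappa_{k+1}\le n$. Let $\rho\ge s$ be the least power of two such that the closed ball $B(x_i,\rho)$ contains at least $\nu$ data points. By minimality, all but fewer than $\nu$ indices $j$ satisfy
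$$d_{ij}^2+\rho^2\le5(d_{ij}^2+s^2).$$

If every data point $l$ in this ball has $\zeta_l(\nu)>\rho$, then $K\omega_\nu(p)\ge1$.

Otherwise, choose $l$ in the ball with $\zeta_l(\nu)\le\rho$, and let $q=(x_l,\rho)$. All but fewer than $\nu$ indices $j$ satisfy $\|z_{lj}\|\le\max(2d_{lj},\rho)$. So, with fewer than $2\nu$ exceptions,
$$K'(q,j)^{-1}\le5d_{lj}^2+2\rho^2\le12(d_{ij}^2+\rho^2)\le60\,K(p,j)^{-1}.$$
Take the affine hull of $x_i$ and the range of the map attaining $\kappa'(q)$. It has dimension at most $k+1$, and each exceptional index contributes at most $1$ to its residual at $p$. Thus $\kappa_{k+1}(p)\le2\nu+60\kappa'(q)$, which gives $\kappa'(q)>\nu$. Moreover, $d_{il}\le\rho$ and $s\le\rho$ imply $3K(o,p)\ge K(o,q)\ge K'(o,q)$ for every site $o$.

Let $\theta_\nu$ be the $K'$-equilibrium measure of the finitely many sites $q$ obtained in this way. We have shown that
$$\operatorname{cap}\{p\in\Sigma:\kappa_{k+1}(p)>62\nu\}\le|\omega_\nu|+3|\theta_\nu|.\tag{6}$$

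**Summing the levels.** Over any finite set of levels, let $J=\sum_\nu\nu^2|\theta_\nu|$ and $\sigma=\sum_\nu\nu\theta_\nu$. Then $\int\kappa'd\sigma\ge J$. Since $K'\theta_{\nu'}\le4$,
$$\int K'\sigma\,d\sigma\le2\sum_{\nu'\le\nu}4\nu\nu'|\theta_\nu|\le16J .$$
Lemma 8 gives $J\le32(k+1)S(Z)$. With (5) and (6), this proves $\mathcal C(\kappa_{k+1}\mathbf 1_\Sigma)\le CkS(Z)$. Let $\Sigma$ increase to the set of all sites, and minimize over $Z$. $\blacksquare$

## C Proof of Theorem 3

For a matrix $Y$, let $\mathcal T(Y)$ be the linear space of arrays $(\langle y_{ij},w_{ij}\rangle)_{i<j}$ as $W$ varies. Then $\tau(Y)$ is the squared $*$-distance from $(d_{ij}^2)$ to $\mathcal T(Y)$. In particular, it is unchanged when columns of $Y$ are rescaled.

Put $r'=\lceil(d-m-4)/2\rceil$ and $r=d-r'$. Then
$$r'\ge(d-m)/10,\qquad r-m-3\ge(d-m)/5.\tag{7}$$
We may replace $AG$ by $[U|U']$, where $U=AG_1$ and $U'=AG_2$. Here $G_1$ has $r$ columns of $\mathcal N(0,1)$ entries, and $G_2$ has $r'$ columns of $\mathcal N(0,1/r')$ entries, all independent.

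A *fit* is a map $\ell:\{1,\dots,n\}\to\mathbb R^D$ that is an affine function of $u_j$. Let
$$\kappa^U(p)=\min_{\text{fits }\ell}\sum_jK(p,j)\|x_j-\ell(j)\|^2 .$$

### C.1 The last $r'$ coordinates

Project each of the $D^2$ entries of the matrix-valued array $(x_{ij}x_{ij}^\top)$ onto the $*$-orthogonal complement of $\mathcal T(U)$. This gives symmetric matrices $B_{ij}=B_{ji}$. Put
$$\hat\tau=\sum_{i<j}\|B_{ij}\|_F^2/d_{ij}^2 .$$
Let $H=I-G_2G_2^\top$. The array $d_{ij}^2-\|u'_{ij}\|^2=\langle H,x_{ij}x_{ij}^\top\rangle$ differs from $\langle H,B_{ij}\rangle$ by an element of $\mathcal T(U)$. Hence $\tau([U|U'])\le\sum_{i<j}\langle H,B_{ij}\rangle^2/d_{ij}^2$. For fixed symmetric $B$, we have $\mathbb E\langle H,B\rangle^2=2\|B\|_F^2/r'$. Therefore
$$\mathbb E\,\tau(AG)\le\frac2{r'}\,\mathbb E\,\hat\tau.\tag{8}$$

### C.2 Gluing the local fits

In this subsection $U$ is fixed. We regard fits, and the data $x=(x_1,\dots,x_n)$, as vectors in $\mathbb R^{nD}$.

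**Lemma 9.** Let $F$ be a symmetric $nD\times nD$ matrix of operator norm at most $1$ that annihilates every fit. There is a measure $\hat\theta$ on sites with $|\hat\theta|=\mathcal E(F)$, with $K\hat\theta\le1$ on its support, and with
$$\|Fx\|^2\le680\int\kappa^U\,d\hat\theta .$$

*Proof.* Let $\theta_i=\sum_jd_{ij}^2\|F_{ij}\|_F^2$ and $I=\{i:\theta_i>0\}$. Block rows outside $I$ vanish, because $F$ annihilates constant fits. We may assume $I\ne\emptyset$.

*Heights.* For $p\in I$, let $s_p$ be the least power of two with
$$\sum_i\frac{\theta_i}{d_{pi}^2+s_p^2}\le1.\tag{9}$$
By minimality, this sum exceeds $1/4$. Let $\hat\theta$ put mass $\theta_p$ on the site $(x_p,s_p)$. It has the required mass and potential. Let $\ell_p$ be an optimal fit at this site, and define
$$h_p(j)=x_j-\ell_p(j),\qquad b_p(j)=\Big(\frac{\theta_p}{d_{pj}^2+s_p^2}\Big)^{1/2},\qquad\Theta=\int\kappa^Ud\hat\theta=\sum_{p,j}b_p(j)^2\|h_p(j)\|^2 .$$

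*Weights.* The vector $b(i)=(b_p(i))_{p\in I}$ satisfies $\|b(i)\|^2\ge1/20$ for $i\in I$. To see this, choose $o\in I$ with the largest $s_o$ subject to $d_{oi}\le s_o$. Every $p\in I$ then has $s_p\le\max(d_{pi},s_o)$, so
$$d_{pi}^2+s_p^2\le2d_{pi}^2+s_o^2\le5(d_{po}^2+s_o^2).$$
The claim follows because the sum (9) at $o$ exceeds $1/4$.

Put $\mu(j)=\max(\|b(j)\|,1/\sqrt{20})$ and $a_p(j)=b_p(j)/\mu(j)$. Then $\|a(j)\|\le1$, with equality on $I$. We have
$$|b_p(i)-b_p(j)|\le d_{ij}\,b_p(j)\,(d_{pi}^2+s_p^2)^{-1/2},\qquad|\mu(i)-\mu(j)|\le\|b(i)-b(j)\|.$$
So (9) gives
$$\sum_{i\ne j}\frac{\theta_i}{d_{ij}^2}(b_p(i)-b_p(j))^2\le b_p(j)^2,\qquad\sum_{i\ne j}\frac{\theta_i}{d_{ij}^2}(\mu(i)-\mu(j))^2\le\|b(j)\|^2 .$$
Now use the identity $\mu(i)(a_p(i)-a_p(j))=b_p(i)-b_p(j)+a_p(j)(\mu(j)-\mu(i))$. It yields
$$\sum_{i\ne j}\frac{\theta_i}{d_{ij}^2}(a_p(i)-a_p(j))^2\le40\big(b_p(j)^2+a_p(j)^2\|b(j)\|^2\big)\le80\,b_p(j)^2.\tag{10}$$

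*Splitting the data.* Let $x''_j=\sum_pa_p(j)^2h_p(j)$ and $x'=x-x''$. By Cauchy–Schwarz,
$$\|Fx''\|^2\le\|x''\|^2\le\sum_{p,j}a_p(j)^2\|h_p(j)\|^2\le20\,\Theta .$$
For $i\in I$, the map $\bar\ell_i=\sum_pa_p(i)^2\ell_p$ is a fit, and
$$x'_j-\bar\ell_i(j)=\sum_p\big(a_p(i)^2-a_p(j)^2\big)h_p(j).$$
This vanishes at $j=i$. Its squared norm is at most $4\sum_p(a_p(i)-a_p(j))^2\|h_p(j)\|^2$. Since $F\bar\ell_i=0$, we have $(Fx')_i=\sum_{j\ne i}F_{ij}(x'_j-\bar\ell_i(j))$. Cauchy–Schwarz and (10) give
$$\|Fx'\|^2\le\sum_{i\in I}\theta_i\sum_{j\ne i}\frac{\|x'_j-\bar\ell_i(j)\|^2}{d_{ij}^2}\le320\,\Theta .$$
Hence $\|Fx\|^2\le2(20+320)\Theta$. $\blacksquare$

**Lemma 10.** For every $U$, $\ \hat\tau\le C\,\mathcal C(\kappa^U)$.

*Proof.* Define a symmetric block matrix $N$ by $N_{ij}=-B_{ij}/d_{ij}^2$ for $i\ne j$, with zero block row sums. Orthogonality to $\mathcal T(U)$ says that $\sum_{j\ne i}B_{ij}(\varphi_i-\varphi_j)/d_{ij}^2=0$ for every $i$ and every column $\varphi$ of $U$. So $N$ annihilates all fits. Also, since $(B_{ij})$ is an orthogonal projection of $(x_{ij}x_{ij}^\top)$,
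$$\langle x,Nx\rangle=\sum_{i<j}\frac{\langle B_{ij},x_{ij}x_{ij}^\top\rangle}{d_{ij}^2}=\hat\tau,\qquad\mathcal E(N)=2\hat\tau .$$

For $t\in\mathbb Z$, let $g_t(\lambda)$ be $2^{-t}$ times the length of $[2^t,2^{t+1}]\cap(-\infty,\lambda]$. For all real $\lambda,\lambda'$,
$$\lambda\le2\sum_t2^tg_t(\lambda)^2,\qquad\sum_t4^t(g_t(\lambda)-g_t(\lambda'))^2\le(\lambda-\lambda')^2 .$$
With $F_t=g_t(N)$, these inequalities and (3) give
$$\hat\tau\le2\sum_t2^t\|F_tx\|^2,\qquad\sum_t4^t\mathcal E(F_t)\le2\hat\tau .$$

Since $0\le g_t\le1$ and $g_t(0)=0$, Lemma 9 applies to $F_t$ and gives a measure $\hat\theta_t$. By Lemma 7(a), for any $c>0$,
$$\int\kappa^Ud\hat\theta_t\le c\,2^t\mathcal E(F_t)+4\int_{c2^t}^\infty\operatorname{cap}\{\kappa^U>\nu\}\,d\nu .$$
Multiplying by $2^t$ and summing gives
$$\hat\tau\le1360\Big(2c\,\hat\tau+\frac8c\,\mathcal C(\kappa^U)\Big).$$
Take $c=1/5440$. $\blacksquare$

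### C.3 The first $r$ coordinates

The Gaussian map may be nearly singular at some sites, and a union bound would introduce a dependence on $n$. Instead, we bound the capacity of those sites.

**Lemma 11.** Let $\gamma=\dfrac{(r-1)(r-3)}{(r-m-1)(r-m-3)}$. Then $\mathbb E\,\mathcal C(\kappa^U)\le C\gamma\,\mathcal C(\kappa_m)$.

*Proof.* *One site.* Let $c+\operatorname{range}(V)$ attain $\kappa_m(p)$, where $V$ has $m$ orthonormal columns. Let $h_{pj}$ be the component of $x_j-c$ orthogonal to $V$. The matrix $\Gamma=G_1^\top V$ is an $r\times m$ standard Gaussian matrix. The fit $\ell_p(j)=c+V\Gamma^+(u_j-G_1^\top c)$ satisfies
$$x_j-\ell_p(j)=h_{pj}-V\Gamma^+G_1^\top h_{pj}.$$
So $\|x_j-\ell_p(j)\|^2=\alpha_{pj}\|h_{pj}\|^2$, where $\alpha_{pj}=1+\|\Gamma^+g\|^2$ for a standard Gaussian vector $g$ independent of $\Gamma$. If $h_{pj}=0$, set $\alpha_{pj}=1$.

By Hotelling's theorem [19, §3.2], $\|\Gamma^+g\|^2$ is distributed as a ratio $\chi^2_m/\chi^2_{r-m+1}$ of independent variables. Thus $1/\alpha_{pj}$ has law $\mathrm{Beta}(\frac{r-m+1}2,\frac m2)$ when $h_{pj}\ne0$. The inverse second moment of this law is $\gamma$. In all cases, $\mathbb E\,\alpha_{pj}^2\le\gamma$. We need no independence among the $\alpha_{pj}$.

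*One level.* Let $Q$ be a finite nonempty set of sites on which $\kappa_m\le\nu$. We claim that
$$\mathbb E\,\mathcal C(\kappa^U\mathbf 1_Q)\le4096\,\gamma\,\nu^2\operatorname{cap}Q.\tag{11}$$
Let $\theta$ be the equilibrium measure of $Q$. For an array $\beta\ge0$, form the measure $\omega[\beta]$ as follows: for every pair $(p,j)$, put mass $\beta_{pj}\theta_pK(p,j)\|h_{pj}\|^2$ on each of $p$ and $j$. Lemma 7 gives
$$|\omega[1]|\le2\nu|\theta|\le8\nu\operatorname{cap}Q .$$

By (1), $K(p,q)K(q,j)\le2K(p,j)(K(p,q)+K(j,q))$. Each $\ell_p$ is a candidate fit at any $q\in Q$, and $K\theta(q)\ge1$. Hence
$$\kappa^U(q)\le\sum_p\theta_pK(p,q)\sum_jK(q,j)\alpha_{pj}\|h_{pj}\|^2\le2K\omega[\alpha](q).$$

Let $Q'=\{q\in Q:K\omega[1](q)>16\nu\}$. This set is not random, and $\operatorname{cap}Q'\le\frac12\operatorname{cap}Q$. Suppose $q\in Q\setminus Q'$ and $\kappa^U(q)>64\nu t$. Then $K\omega[\alpha\mathbf 1_{\alpha>t}](q)>32\nu t-16\nu t=16\nu t$. Therefore
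$$\mathcal C(\kappa^U\mathbf 1_{Q\setminus Q'})\le(64\nu)^2\int_0^\infty t\,\frac{|\omega[\alpha\mathbf 1_{\alpha>t}]|}{16\nu t}\,dt=256\,\nu\,|\omega[\alpha^2]| .$$
The expectation of the right side is at most $2048\gamma\nu^2\operatorname{cap}Q$. Since $\operatorname{cap}Q>0$, the set $Q'$ is a proper subset of $Q$. Subadditivity and induction on $|Q|$ now prove (11).

*All levels.* We have $\kappa_m>0$ everywhere, because the affine dimension exceeds $m$. For a finite set $\Sigma$ of sites, apply (11) to the sets $\{p\in\Sigma:2^{t-1}<\kappa_m(p)\le2^t\}$. This gives
$$\mathbb E\,\mathcal C(\kappa^U\mathbf 1_\Sigma)\le C\gamma\sum_t4^t\operatorname{cap}\{\kappa_m>2^{t-1}\}\le C\gamma\,\mathcal C(\kappa_m).$$
Let $\Sigma$ increase to the set of all sites and use monotone convergence. $\blacksquare$

By (7), $\gamma/r'\le250\,d^2/(d-m)^3$. Combining (8) with Lemmas 10 and 11 proves Theorem 3. $\blacksquare$

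## D Other proofs

**Proof of Lemma 1.** We analyze steps 4–6 with any positive number $\tau\ge\tau(AG)$. Consider one iteration, with current embedding $Y$, parameter $\lambda$, minimizer $W$ and error $e=e(Y,W)$. Let $N$ be the symmetric matrix with off-diagonal entries $-e_{ij}/d_{ij}^2$ and zero row sums. By (2), the optimality condition is
$$\lambda W=2NY.\tag{12}$$

*The matrix $M=N+\frac\lambda4I$ is positive semidefinite.* By (12), $Y+2W=\frac4\lambda MY$. Hence
$$d_{ij}^2=e_{ij}+\tfrac4\lambda\langle y_{ij},(MY)_i-(MY)_j\rangle .$$
Let $P=f(N)$, where $f(t)=\max(0,-t-\lambda/4)$. Then $P\succeq0$, $P\mathbf 1=0$ and $PM=-P^2$. Since $f$ is nonincreasing and $1$-Lipschitz, (3) gives $\mathcal E(P,N)\le-\mathcal E(P)$. Multiply the last display by $-P_{ij}$, sum over $i<j$, and use (2):
$$0\le\operatorname{tr}(A^\top PA)=\tfrac12\mathcal E(P,N)+\tfrac4\lambda\operatorname{tr}(Y^\top PMY)\le-\tfrac12\mathcal E(P).$$
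The data points are distinct, so $P$ is diagonal. As $P\mathbf 1=0$, we get $P=0$, which proves the claim.

*Progress.* Let $e^{(t)}$ be the linearized error at step $t$, where $t=0$ refers to step 3. After that step's update,
$$d_{ij}^2-\|y_{ij}\|^2=e^{(t)}_{ij}-\|w_{t,ij}\|^2.\tag{13}$$
So, with $Y$ the embedding at the start of iteration $t$,
$$e^{(t)}_{ij}=e^{(t-1)}_{ij}-\|w_{t-1,ij}\|^2-2\langle y_{ij},w_{t,ij}\rangle .$$
Take the $*$-inner product with $e^{(t)}$ and use (2) and (12):
$$\|e^{(t)}\|_*^2+\lambda_t\|W_t\|_F^2=\langle e^{(t)},e^{(t-1)}\rangle_*-\operatorname{tr}(W_{t-1}^\top NW_{t-1}).$$
Since $N\succeq-\frac{\lambda_t}4I$, it follows that
$$\|e^{(t)}\|_*^2+2\lambda_t\|W_t\|_F^2\le\|e^{(t-1)}\|_*^2+\tfrac12\lambda_t\|W_{t-1}\|_F^2 .$$

Put $\rho_t=\|W_t\|_F^2/\|W_{t-1}\|_F^2$. Substitute the value of $\lambda_t$ and sum up to the last executed step $T'\le T$:
$$\|e^{(T')}\|_*^2+\frac{4\tau}T\sum_{t=1}^{T'}\rho_t\le2\tau .$$
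If the loop stopped early, then $W_{T'}=0$. Otherwise the mean of the $\rho_t$ is at most $1/2$, and the AM–GM inequality gives $\|W_T\|_F^2\le2^{-T}\|W_0\|_F^2\le\tau/n$.

By (13), the output satisfies
$$\big|d_{ij}-\|y_{ij}\|\big|\le|e^{(T')}_{ij}|/d_{ij}+\|w_{T',ij}\|.$$
Since $\sum_{i<j}\|w_{ij}\|^2\le n\|W\|_F^2$, we obtain $S(\tilde A)\le(\sqrt{2\tau}+\sqrt\tau)^2\le6\tau$.

This holds for every positive $\tau\ge\tau(AG)$. Hence $\tau(AG)\ge S_d/6>0$, and the choice $\tau=\tau(AG)$ is valid. $\blacksquare$

**Lemma 12.** Suppose the numbers $\Delta_{ij}^2$ are integers of at most $L$ bits, and $\Delta$ is not realizable in $\mathbb R^k$. Then $\operatorname{err}_k\ge2^{-\mathrm{poly}(n,L)}$.

*Proof.* Extend $\Delta$ symmetrically, with zero diagonal. The integer matrix $\Gamma_{ij}=\Delta_{1i}^2+\Delta_{1j}^2-\Delta_{ij}^2$ has a negative eigenvalue or more than $k$ positive ones, since otherwise $\Gamma/2$ is the Gram matrix of a realization. The product of its nonzero eigenvalues is a nonzero integer, so each has modulus at least $\|\Gamma\|^{-n}$. The corresponding matrix of any embedding in $\mathbb R^k$ is positive semidefinite of rank at most $k$. By Weyl's inequality, the two matrices differ by at least $\|\Gamma\|^{-n}$ in operator norm. So some distance has error at least $2^{-\mathrm{poly}(n,L)}$. $\blacksquare$

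**Proof of Corollary 6.** If $\Delta$ is realizable in $\mathbb R^k$, factor $\Gamma/2$ and stop. Otherwise, Lemma 12 gives an explicit bound $\operatorname{err}_k\ge\xi=2^{-\mathrm{poly}(n,L)}$.

As observed in [3], the problem without a dimension constraint is convex. Indeed,
$$\sum_{i<j}\Big(\Delta_{ij}-\sqrt{P_{ii}+P_{jj}-2P_{ij}}\Big)^2$$
is a convex function of the Gram matrix $P\succeq0$. The ellipsoid method, followed by rounding and a small perturbation, gives distinct rational points $A$ of polynomial bit length with
$$\operatorname{err}(A)\le\operatorname{err}_n+\varepsilon\xi/2\le(1+\varepsilon/2)\operatorname{err}_k .$$
For this dataset, the triangle inequality gives $\sqrt{S_k}\le3\operatorname{err}_k$. Run *NewtonRed* on it. By Theorem 4 and the triangle inequality,
$$\mathbb E\operatorname{err}(\tilde A)\le\Big(1+\frac\varepsilon2+C\sqrt{\frac{kd^2}{(d-k)^3}}\Big)\operatorname{err}_k .$$
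The two choices of $d$ give the two statements. $\blacksquare$

## E Complexity Analysis of the *NewtonRed* Algorithm

After step 1 we have $d<n$. Each iteration solves a least squares problem in $nd$ unknowns, so it suffices to bound $\mathbb E\,T$. Let the data have $L$-bit integer coordinates. Lemmas 1 and 12 give $\tau\ge S_d/6\ge2^{-\mathrm{poly}(n,D,L)}$. It remains to bound $W_0$.

Let $Y=AG$, and let $J$ be the matrix of the map $W\mapsto(\sqrt d\,\langle y_{ij},w_{ij}\rangle)_{i<j}$. Its entries are integer linear forms in independent standard Gaussians. Let $\varrho\le nd$ be its generic rank, which is its rank almost surely. Fix a $\varrho\times\varrho$ minor $\psi$ that is not identically zero. Since $W_0\perp\ker J$,
$$\|W_0\|_F\le\|JW_0\|\,\|J\|^{\varrho-1}/|\psi| .$$
The array $2JW_0/\sqrt d$ is a $*$-orthogonal projection of $(d_{ij}^2-\|y_{ij}\|^2)$. So the positive parts of $\log\|JW_0\|$, $\log\|J\|$ and $\log|\psi|$ all have polynomially bounded expectation.

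Finally, every nonzero integer polynomial $\psi$ in independent standard Gaussians satisfies $\mathbb E\ln|\psi|\ge-\deg\psi$. To see this, factor $\psi$ over $\mathbb C$ in one variable $g$. Use $\mathbb E\ln|g-z|\ge\mathbb E\ln|g|>-1$ for each root $z$, and apply induction to the leading coefficient.

Hence the positive part of $\log\|W_0\|_F$ has polynomially bounded expectation, and $\mathbb E\,T\le\mathrm{poly}(n,D,L)$. $\blacksquare$
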